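# How Accurate Is Annealed Subgraph Search? The Exact Error Exponent under Node Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stochastic Block Model can be fitted robustly by searching for a large subgraph that matches the model in spectral norm. The SubSearch algorithm of Bianco, Keribin and Naulet performs this search by simulated annealing. The best subgraph gives estimation error $O(n^{-1/2})$, but this says nothing about the subgraph that annealing finds. We determine its worst-case accuracy. Suppose that a fraction $\gamma$ of the nodes is corrupted, a fraction $\beta$ is discarded, and the community labels are given. For slow cooling schedules of any length from nearly linear to subexponential, the worst-case error on large graphs is $\exp(-(\Lambda(\beta)+o(1))/\gamma)$ as $\gamma\to0$. Here $\Lambda$ is an explicit integral involving the Lambert function. Thus geometric cooling attains an error exponentially small in $1/\gamma$, yet no slow schedule is consistent. The obstruction is that outliers can make the search spend its entire budget discarding inliers.

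## 1 INTRODUCTION

The Stochastic Block Model (SBM) describes a network by a partition of its nodes into $K$ communities and a matrix $\Gamma$ of connection probabilities. Given the partition, one estimates $\Gamma$ by averaging the adjacency matrix over blocks. These averages are fragile: rewiring a small fraction of the nodes biases them by an amount that does not vanish as the graph grows.

Bianco et al. (2025) propose to average over a well-chosen subgraph $S$. They bound the error in terms of the cost $c(S)=\|A_S-\hat Q(S)\|$, and their algorithm, SubSearch, minimizes this cost by Simulated Annealing (S.A.). The available convergence guarantee requires logarithmic cooling. In practice they cool geometrically, and they leave the theory of this choice open.

We ask how the accuracy of the search depends on its two resources: the time it runs and the number of nodes it may discard. One might expect time to be the important resource, since discarding $\gamma n$ nodes is enough to remove every outlier.

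We find the opposite. Once cooling is slow, more time does not improve the worst-case error exponent until the run becomes exponentially long. The exponent is instead proportional, up to a factor $e$, to the number of discarded nodes per outlier.

The reason is specific to graphs. An anomalous edge has two endpoints, and removing either one lowers the cost. The outliers can therefore direct their anomalous edges at a small group of inliers, which the search then discards. They can do this to a new group at each temperature, until the budget is spent.

**Our Contributions**

- We give what is, to our knowledge, the first polynomial-time guarantee for annealed subgraph search (Theorem 3.1(a)). It holds against every adversary and covers geometric cooling with $n\log^2n$ swaps.
- We prove a lower bound with the same exponent, including its constant (Theorem 3.1(b)). On the hard instances, the search ends by retaining almost every outlier.
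- For the original budget $\beta=\gamma$, we show that no temperature rule, even an adaptive one, is consistent in subexponential time (Theorem 3.2).

### 1.1 Related Work

Acharya et al. (2022) introduced robust estimation under node corruptions for $K=1$. Their filter achieves vanishing error in polynomial time for $\gamma<1/60$, and Chen et al. (2025) reach every $\gamma<1/2$ by other methods. Our lower bounds therefore concern annealing and not the estimation problem itself. We use the observation of Acharya et al. that a top eigenvector has substantial mass on the outliers.

In robust mean estimation, the stationary points of the analogous spectral objective are good solutions (Cheng et al., 2020; Zhu et al., 2022). There, an outlier cannot alter the data of an inlier.

Classical guarantees for S.A. concern logarithmic cooling (Mitra et al., 1986). Tracking an $L^2$ density along the schedule goes back to Holley and Stroock (1988), who rely on spectral gaps. The closest work to our upper bound is Liu et al. (2024), who obtain optimization guarantees for slowly mixing chains at a fixed temperature from the smallness of a Dirichlet form. We combine these two ideas to bound the entropy lost during cooling.

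Failures of Metropolis dynamics are known for planted cliques (Jerrum, 1992; Chen et al., 2023) and for modularity in the SBM (Bhamidi et al., 2026). Our hard instances are related in spirit to the bad examples for greedy covering (Johnson, 1974).

## 2 SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. The restriction of a matrix to $S\times S$ is $A_S$. The *mass* of a set of nodes is its size divided by $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Graphs.** Fix $K\ge1$, positive proportions $\pi_1,\dots,\pi_K$ summing to one, and a symmetric $\Gamma\in[0,1)^{K\times K}$. Let $A_0$ be an SBM sample with communities $\Omega_k$ and assignment matrix $Z$, and put $Q=Z\Gamma Z^t$. An adversary sees the sample, chooses a set $B$ of at most $\gamma n$ outliers, and rewires their edges arbitrarily. We observe the resulting matrix $A$. The inliers are $F=[n]\setminus B$.

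**Subgraphs.** Fix $0<\beta<\min_k\pi_k$ and put $\alpha=1-\beta$. A *state* is a set $S$ of $n-\lfloor\beta n\rfloor$ nodes. The other nodes are *discarded*. With $S_k=S\cap\Omega_k$, define

$$\hat\Gamma_{kl}(S)=\frac{\mathbf 1_{S_k}^tA\mathbf 1_{S_l}}{|S_k||S_l|},\qquad \hat Q(S)=(Z\hat\Gamma(S)Z^t)_S,\qquad c(S)=\|A_S-\hat Q(S)\|.$$

**Search.** We analyze the following procedure.

> **Algorithm 1: Annealed subgraph search**
>
> 1. Draw a uniform state $S^{(0)}$.
> 2. For $t=1,\dots,t_{\max}$, form $S'$ by swapping a uniform node of $S^{(t-1)}$ with a uniform discarded node. Set $S^{(t)}=S'$ with probability $\min\{1,e^{(c(S^{(t-1)})-c(S'))/T_t}\}$, and $S^{(t)}=S^{(t-1)}$ otherwise.
> 3. Return the visited state $S_{\rm best}$ of least cost.

This is SubSearch with $\beta$ allowed to differ from $\gamma$, without early stopping, and with two idealizations. First, the search is given the true labels instead of reclustering each state, which changes nothing when $K=1$. Second, states and swaps are not subject to connectivity or adjacency requirements.

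A deterministic schedule $T_0\ge T_1\ge\dots\ge T_{t_{\max}}>0$, depending on $n$, is **slow** if

$$T_0\ge1,\qquad \max_t\log(T_t/T_{t+1})=o(1/n),\qquad \log t_{\max}=o(n).$$

An example is $T_t=e^{-t/(n\log n)}$ with $t_{\max}=\lceil n\log^2n\rceil$.

**Problem Statement.** We seek the worst-case value, over adversaries, of $\operatorname{err}(S_{\rm best})$, where $\operatorname{err}(S)=\sum_{k\le l}|\hat\Gamma_{kl}(S)-\Gamma_{kl}|$.

## 3 MAIN RESULTS

All proofs are in the supplementary material.

### 3.1 Error Exponent

Let $W$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$. For $0<u\le\beta$, put

$$J(u)=\log\Big(1+\frac\alpha u\Big),\qquad \psi(u)=W\Big(\frac{\alpha}{eu}\Big),\qquad \Lambda(\beta)=\frac12\int_0^\beta\frac{J(u)}{\psi(u)}\,du .$$

Since $e^J=1+e\psi e^\psi$, comparing power series gives $\psi\le J\le e\psi$. Hence $\beta/2\le\Lambda(\beta)\le e\beta/2$.

**Theorem 3.1.** *Fix $\beta$ and $\varepsilon>0$, and write $\Lambda=\Lambda(\beta)$. The following holds for every sufficiently small fixed $\gamma>0$.*

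*(a) For every adversary and every slow schedule with $T_{t_{\max}}\le e^{-\Lambda/\gamma}$, w.h.p.*
$$\operatorname{err}(S_{\rm best})\le e^{-(\Lambda-\varepsilon)/\gamma}.$$

*(b) There is an adversary such that, for every slow schedule, w.h.p.*
$$\min_{t\le t_{\max}}\operatorname{err}(S^{(t)})\ge e^{-(\Lambda+\varepsilon)/\gamma},$$
*and every state visited at a temperature below $e^{-(\Lambda+\varepsilon)/\gamma}$ contains at least $(1-\varepsilon)\gamma n$ outliers.*

By Lemma A.1, a global minimizer of $c$ has error $O(n^{-1/2})$. The error in (b) is therefore caused entirely by the search. The proof of (a) does not use the correctness of the outliers' labels. It thus also covers labels computed once in advance, with mislabeled nodes counted as outliers.

### 3.2 Origin of the Exponent

Elementary calculus gives

$$\psi(u)=\max_{x>0}\frac{x}{1+ue^x/\alpha}=\max_{0<w<1}w\log\frac{\alpha(1-w)}{uw},\tag{1}$$

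with the first maximum attained at $x=1+\psi(u)$.

The following heuristic explains $\Lambda$. Suppose that inliers of mass $\beta-u$ are being forced out of the subgraph, leaving room $u$ for other discarded nodes. A node that raises the cost by $xT$ is then retained with probability about $1/(1+ue^x/\alpha)$. The retained outliers account for at least about half of the cost, so (1) suggests $c/T\le2\gamma n\psi(u)$.

Cooling by a factor $e^{-\sigma}$ removes at most $\sigma c/T$ units of entropy, while forcing out one more inlier requires $J(u)$ units. Hence

$$-J(u)\,du\le2\gamma\psi(u)\,d\log(1/T).$$

The room cannot run out before $T=e^{-\Lambda/\gamma}$, and until then the cost falls in proportion to the temperature.

### 3.3 Arbitrary Temperatures

For the budget used by Bianco et al., the lower bound needs no assumption on the schedule.

**Theorem 3.2.** *Let $\beta=\gamma$ be sufficiently small and fixed. There are an adversary and $\kappa>0$ with the following property. However the temperatures are chosen, even as functions of the graph and the past of the run, w.h.p.*
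$$\operatorname{err}(S^{(t)})\ge\frac{1-\max_{kl}\Gamma_{kl}}{400}\,\gamma^{3/2}\qquad\text{for all }t\le e^{\kappa n}.$$

## 4 HARD INSTANCES

**Model for Corruptions.** The adversary fixes a set $B$ of mass $\gamma$ and assigns each inlier $j$ a *strength* $v_j>0$. It resamples each edge between $i\in B$ and $j\in F$ independently, with probability $Q_{ij}+v_j$. The *background* inliers share a small strength $v_\infty$. The others, called *victims*, have larger strengths. Set sizes are rounded down.

**One Class of Victims.** For Theorem 3.2, the victims have mass $\gamma/10$ and strength $v_1=1-\max_{kl}\Gamma_{kl}$. The background has $v_\infty^2=\gamma v_1^2/1000$.

**Many Classes of Victims.** For Theorem 3.1(b), fix a small $\delta>0$ and define

$$x(u)=\min\{1+\psi(u),1/\delta\},\qquad w(u)=\frac1{1+ue^{x(u)}/\alpha},\qquad \rho(u)=(1-20\delta)\,\delta\gamma\,\frac{x(u)w(u)}{J(u)}.$$

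Set $u_0=\beta$, $\rho_k=\rho(u_{k-1})$ and $u_k=u_{k-1}-\rho_k$. Stop at the first index $N$ with $u_N\le\delta\gamma/2$. For $1\le k\le N$, victim class $k$ has mass $\rho_k$ and strength $v_k=\gamma e^{-\delta k/2}$. The background has $v_\infty=\gamma v_N$.

## 5 CONCLUSION

The worst-case error exponent of slowly annealed subgraph search is determined by its discard budget. Geometric cooling attains this exponent in nearly linearly many swaps, and no slow schedule improves it. Our results are asymptotic, with $n\to\infty$ before $\gamma\to0$. They leave open the effect of reclustering at every step, sparse graphs, and fast schedules when $\beta\gg\gamma$.

# SUPPLEMENTARY MATERIAL

**Conventions.** We choose $\delta$ small in terms of $\varepsilon$ and $\beta$, then $\gamma$ small, and then let $n\to\infty$.

- $C$ depends only on $K$, the $\pi_k$ and $\beta$. In Section A and Lemma C.1 it stays bounded as $\beta\to0$. The constant $C_\delta$ may also depend on $\delta$.
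- $\eta$ denotes a quantity tending to zero with $\gamma$ for fixed $\delta$, uniformly in all other variables once $n$ is large.
- $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all parameters fixed, uniformly over states and times.

A graph with independent edges satisfies $\|A-\mathbb EA\|=O(\sqrt n)$ w.h.p. (Lei and Rinaldo, 2015, Theorem 5.2). We therefore fix a sample with $\|A_0-Q\|=O(\sqrt n)$ and $|\Omega_k|=\pi_kn+o(n)$, together with its corruption. Every state then satisfies $|S_k\cap F|\ge n/C$.

## A THE COST UNDER SWAPS

For a state $S$, write $c=c(S)$, $b=|S\cap B|/n$ and $M=A-Z\hat\Gamma(S)Z^t$. The entries of $M$ lie in $[-1,1]$, and $c=\|M_S\|$. For any node $i$, let $M_i\in\mathbb R^S$ be row $i$ of $M$ restricted to the columns in $S$.

**Lemma A.1.** *Every state satisfies*
$$\operatorname{err}(S)\le C\sqrt\gamma\,\frac cn+O(n^{-1/2}),\qquad \|M_F\|\le C\sqrt\gamma\,c+O(\sqrt n),\qquad c\le2\sqrt b\,n+O(\sqrt n).$$

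*Proof.* The entries of $M$ on $S_k\times S_l$ sum to zero. Those between inliers contribute $(\Gamma_{kl}-\hat\Gamma_{kl})|S_k\cap F||S_l\cap F|+O(n^{3/2})$. The others contribute at most $2c\sqrt\gamma\,n$ in absolute value. This proves the first bound, and the second follows from it.

At most $2bn^2$ entries of $M_S$ involve an outlier, so $c\le\|M_F\|+\sqrt{2b}\,n$. This gives the third bound. ∎

Let $\mathcal U(S)$ be the set of unit vectors $y\in\mathbb R^S$ with $\|M_Sy\mp cy\|\le\sqrt n$ for one of the two signs. Define $K\times K$ matrices by $(g_i)_{kl}=\mathbf 1\{i\in\Omega_k\}\langle M_i,\mathbf 1_{S_l}\rangle$.

**Lemma A.2.** *Fix an integer $r$ and a constant $c_*>0$. Suppose that $c\ge c_*n$ and that $S'$ differs from $S$ by $r$ swaps. Put*
$$H=\sum_{j\in S'\setminus S}M_jM_j^t-\sum_{i\in S\setminus S'}M_iM_i^t,\qquad G=\sum_{j\in S'\setminus S}g_j-\sum_{i\in S\setminus S'}g_i .$$
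*Then*
$$\min_{y\in\mathcal U(S)}\frac{y^tHy}c-\frac{C\|G\|_{\rm Fr}}n-o(1)\le c(S')-c\le\max_{y\in\mathcal U(S)}\frac{y^tHy}c+\frac{C\|G\|_{\rm Fr}}n+o(1).$$
*In particular, $c(S')-c=O(1)$.*

*Proof.* We have
$$\hat\Gamma_{kl}(S')-\hat\Gamma_{kl}(S)=\frac{G_{kl}+G_{lk}+O(1)}{|S'_k||S'_l|}.$$
Thus $c(S')$ differs from $c'=\|M_{S'}\|$ by at most $C\|G\|_{\rm Fr}/n+o(1)$.

Let $y$ be a unit eigenvector of $M_S$ with eigenvalue $\lambda=\pm c$. Extend it to all nodes by $y_j=\langle M_j,y\rangle/\lambda$, so that every coordinate is $O(n^{-1/2})$. Put
$$d(y)=\sum_{S'\setminus S}y_j^2-\sum_{S\setminus S'}y_i^2=O(1/n).$$
The restriction of $y$ to $S'$ has squared norm $1+d(y)$ and quadratic form $\lambda(1+2d(y))+O(1/n)$. Hence $c'\ge c+c\,d(y)-O(1/n)$. Since $c\,d(y)=y_S^tHy_S/c$, this is the lower bound.

Apply the same argument to a top eigenvector $y'$ of $M_{S'}$, keeping $M$ fixed. It gives $c\ge c'-c'd(y')-O(1/n)$. Therefore $c'=c+O(1)$ and $c'\le c+c\,d(y')+o(1)$. For every node $j$ we have $\langle M_j,y'_S\rangle=\pm cy'_j+O(n^{-1/2})$, with a common sign. So $\tilde y=y'_S/\|y'_S\|$ lies in $\mathcal U(S)$, and $c\,d(y')=\tilde y^tH\tilde y/c+o(1)$. ∎

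Finally, let $c\ge c_*n$ and $y\in\mathcal U(S)$. The inlier rows of the approximate eigenvalue equation give $c\|y_{S\cap F}\|\le\|M_F\|+c\|y_{S\cap B}\|+\sqrt n$. By Lemma A.1, $\|y_{S\cap B}\|^2\ge\frac12-C\sqrt\gamma$, and so

$$\sum_{i\in S\cap B}\langle M_i,y\rangle^2\ge\big(\tfrac12-C\sqrt\gamma\big)c^2.\tag{2}$$

## B PROOF OF THEOREM 3.1(a)

Put $a(u)=2(1+3\delta)\psi(u)$ and $I(u)=\int_u^\beta J$. Define $u(T)=\beta-\delta$ for $T\ge1$. For $T\le1$, define $u(T)$ by

$$\int_{u(T)}^{\beta-\delta}\frac{J(s)}{a(s)}\,ds=\gamma\log\frac1T,\tag{3}$$

down to the temperature $T_*$ at which $u(T_*)=\delta$. For small $\delta$ and $\gamma$ we have $e^{-\Lambda/\gamma}<T_*\le e^{-(\Lambda-\varepsilon)/\gamma}$ and $T_*\le1/2$. Set $c_*=\gamma\psi(\beta)T_*$.

### B.1 The Room of a State

We use a weak regularity partition in the sense of Frieze and Kannan (1999). The matrix $A_{F\times[n]}$ has at most $4/c_*^2$ singular values above $c_*n/2$. Project its rows onto the span of the corresponding right singular vectors. The projections have norm at most $\sqrt n$ and lie in a space of bounded dimension. We can therefore split $F$ into $O(1)$ *cells*, each within one community, on which the projections have diameter at most $c_*\sqrt n/2$. Averaging rows within cells changes $A_{F\times[n]}$, and hence each $M_{F\times S}$, by at most $c_*n$ in spectral norm.

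Call a cell $D$ *depleted* in $S$ if $|D\cap S|<\sqrt\gamma\,|D|$. Let $\operatorname{room}(S)$ be $\beta$ minus the total mass of the depleted cells. Let $\mu$ be the uniform law on states.

**Lemma B.1.** *Let $u\in[\delta,\beta-\delta]$.*

*(i) $\mu(\operatorname{room}<u)\le e^{-n(I(u)-\eta)}$.*

*(ii) If $\operatorname{room}(S)\ge u$ and $c\ge c_*n$, there is a set $R$ of discarded inliers with $|R|\ge(u-2\gamma)n$ and $\|M_{R\times S}\|\le3\gamma^{-1/4}c$.*

*Proof.* (i) There are $O(1)$ unions of cells. It thus suffices to bound the probability that a fixed set of $m=\lceil(\beta-u)n\rceil$ nodes meets $S$ in at most $\sqrt\gamma\,n$ nodes. This probability is
$$\sum_{j\le\sqrt\gamma n}\binom mj\binom{n-m}{|S|-j}\Big/\binom n{|S|}.$$
By Stirling's formula, the sum is at most $e^{\eta n}$ times its first term. That term is $\prod_{i<m}\frac{\lfloor\beta n\rfloor-i}{n-i}=e^{-nI(u)+o(n)}$.

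(ii) Let $R$ consist of the discarded nodes in cells that are not depleted. The size bound is immediate. For a unit vector $y$, put $f=M_{F\times S}y$ and let $\bar f$ be its average within cells. Then $\|f-\bar f\|\le c$, and
$$\|\bar f_R\|\le\gamma^{-1/4}\|\bar f_{S\cap F}\|\le2\gamma^{-1/4}c.$$
Hence $\|f_R\|\le3\gamma^{-1/4}c$. ∎

### B.2 High Cost Forces Dissipation

Let $P_T$ be the transition matrix at temperature $T$. It is reversible for the unnormalized measure $\mu_T(S)=\mu(S)e^{-c(S)/T}$. Write $\|f\|_T^2=\sum_S\mu_T(S)f(S)^2$ and

$$\mathcal D_T(f)=\|f\|_T^2-\|P_Tf\|_T^2=\frac12\sum_{S,S'}\mu_T(S)P_T^2(S,S')(f(S)-f(S'))^2 .$$

**Lemma B.2.** *There is $L=O(1)$ such that, for $T\in[T_*,1]$, $u\in[\delta,\beta-\delta]$ and every $f$ supported on $\{\operatorname{room}\ge u\}$,*
$$\sum_S\mu_T(S)f(S)^2\,\frac{c(S)}{nT}\le\gamma a(u)\|f\|_T^2+L\,\mathcal D_T(f).$$

*Proof.* Let $\mathcal B$ be the set of states with room at least $u$ and $c\ge2(1+2\delta)\psi(u)\gamma nT$. On $\mathcal B$ we have $c\ge c_*n$, so $b\ge c_*^2/5$ by Lemma A.1. Let $r$ be a large even integer independent of $n$.

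*Step 1: many moves lower the cost.* Fix $S\in\mathcal B$ and take $R$ from Lemma B.1. Draw $r$ nodes of $S\cap B$ to remove and $r$ nodes of $R$ to add, independently and uniformly. Form $H$ and $G$ from these draws. By (2) and Lemma B.1(ii), every $y\in\mathcal U(S)$ satisfies
$$\frac{y^t(\mathbb EH)y}{c}\le rc\Big(\frac{9}{\sqrt\gamma\,|R|}-\frac{1/2-C\sqrt\gamma}{bn}\Big)\le-(1-\eta)\frac{rc}{2bn}.$$
Bounding block sums by spectral norms gives
$$\frac{\|\mathbb EG\|_{\rm Fr}}n\le C_\delta\frac{rc}n\big(\gamma^{-1/4}+b^{-1/2}\big)\le\eta\,\frac{rc}{bn}.$$

Each summand of $H$ or $G$ has Frobenius norm at most $n$. Hence
$$\mathbb E\big(\|H-\mathbb EH\|_{\rm Fr}^2+\|G-\mathbb EG\|_{\rm Fr}^2\big)\le4rn^2.$$
With probability at least $1/2$, these fluctuations add at most $C\sqrt r/c_*$ to the upper bound in Lemma A.2. This is negligible for large $r$, because $rc/(bn)\ge rc_*$. The draws are distinct with probability $1-o(1)$. So with probability at least $1/3$ they produce a state $S'$ with

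$$c(S')\le c-\frac{rc}{(2+\delta)bn}\le c-r(1+\delta)\psi(u)T\,\frac\gamma b.\tag{4}$$

Let $\mathcal N(S)$ be the set of these states, and let $\mathsf K(S,\cdot)$ be uniform on it. Then $|\mathcal N(S)|\ge(bn|R|)^r/(3\,r!^2)$.

*Step 2: these moves have few preimages.* If $S'\in\mathcal N(S)$, then $S'$ determines $b$, since $bn=|S'\cap B|+r$. The number of possible $S$ is at most $((\gamma-b)n+r)^r(\alpha n+1)^r/r!^2$. With $w=b/\gamma$, equation (4) gives

$$\sum_{S\in\mathcal B}\mu_T(S)\mathsf K(S,S')\le3\mu_T(S')\Big[\Big(\frac{\alpha(1-w)}{(u-2\gamma)w}+o(1)\Big)e^{-(1+\delta)\psi(u)/w}\Big]^r .$$

By (1), $\alpha(1-w)/(uw)\le e^{\psi(u)/w}$. The right side is therefore at most $\vartheta\mu_T(S')$, where $\vartheta=3e^{-r\delta\psi(\beta)/2}$. Consequently

$$\sum_{\mathcal B}\mu_Tf^2\le2\sum_{S\in\mathcal B,\,S'}\mu_T(S)\mathsf K(S,S')(f(S)-f(S'))^2+2\vartheta\|f\|_T^2.\tag{5}$$

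*Step 3: comparison with the chain.* There are $r!^2$ paths of $r$ swaps from $S$ to each $S'\in\mathcal N(S)$. Every step changes the cost by $O(1)$, so it is accepted with probability bounded away from zero. Hence $\mathsf K\le O(1)P_T^r$ entrywise. Split a path of the stationary chain into $r/2$ double steps and apply Cauchy–Schwarz. This bounds the first term on the right of (5) by $O(1)\mathcal D_T(f)$.

On $\mathcal B$ we have $c/(nT)\le1/T_*$. On the rest of the support of $f$ we have $c/(nT)\le2(1+2\delta)\psi(u)\gamma$. Taking $r$ large enough that $\vartheta\le\delta c_*$ finishes the proof. ∎

### B.3 Cooling

Let $t_*$ be the last time with $T_t\ge T_*$. Kill the chain at the first $t\le t_*$ with $\operatorname{room}(S^{(t)})<u(T_t)$. Let $\nu_t$ be the sub-probability law of the surviving chain, and put
$$\Phi_t=\sum_S\frac{\nu_t(S)^2}{\mu_{T_t}(S)},\qquad\sigma_t=\log\frac{T_t}{T_{t+1}}.$$
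With $T=T_{t+1}$ and $f=\nu_t/\mu_T$, reversibility gives

$$\Phi_{t+1}\le\|f\|_T^2-\mathcal D_T(f),\qquad \Phi_t=\sum_S\mu_Tf^2\,e^{-c(1/T-1/T_t)}.\tag{6}$$

By Lemma A.1, $c\le3\sqrt\gamma\,n$ on all states. Induction in (6) gives $\log\Phi_t\le3\sqrt\gamma\,n/T_t$. This is at most $6\sqrt\gamma\,n$ up to and including the first time with $T_t\le1$.

From that time on, put $\lambda_t=n\sigma_t\gamma a(u(T_t))=o(1)$. Using $1/T-1/T_t\le\sigma_t/T$ and Lemma B.2,
$$e^{\lambda_t}\Phi_t\ge\sum_S\mu_Tf^2\Big(1+\lambda_t-\frac{\sigma_tc}{T}\Big)\ge\|f\|_T^2-n\sigma_tL\,\mathcal D_T(f).$$
The schedule is slow, so $n\sigma_tL\le1/2$ for large $n$. Thus

$$\Phi_{t+1}\le e^{\lambda_t}\Phi_t-\tfrac12\mathcal D_T(f).\tag{7}$$

Since $a$ is decreasing, (3) gives $\lambda_t/n\le I(u(T_{t+1}))-I(u(T_t))$. Summing, for all $t\le t_*$,
$$\tfrac1n\log\Phi_t\le6\sqrt\gamma+I(u(T_t))-I(\beta-\delta).$$
The same bound holds for the law just before the killing at time $t$. By Cauchy–Schwarz, $\mu_T\le\mu$ and Lemma B.1(i), the probability of being killed at time $t$ is at most $e^{-n(I(\beta-\delta)-\eta)/2}$. There are $e^{o(n)}$ steps, so w.h.p. the chain is never killed.

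Let $t_1$ be the first time with $T_t\le2T_*$. From then on, also kill the chain whenever $c\le4\gamma a(\delta)nT_*$. The inequalities above remain valid. On the support of $f$ we now have $c/(nT)\ge2\gamma a(\delta)$, so Lemma B.2 gives
$$L\,\mathcal D_T(f)\ge\gamma a(\delta)\|f\|_T^2\ge\gamma a(\delta)\Phi_t.$$
By (7), $\Phi_t$ shrinks by a constant factor at every step. Since $\Phi_{t_1}\le e^{O(n)}$ and $(t_*-t_1)/n\to\infty$, the survival probability, which is at most $\Phi_{t_*}^{1/2}$, tends to zero.

Hence w.h.p. the chain visits a state of cost at most $4\gamma a(\delta)nT_*$. Lemma A.1 gives $\operatorname{err}(S_{\rm best})\le T_*$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 Scores and Drift

In the model of Section 4, extend $v$ by zero on $B$. Then $A=Q+X+\Xi$, where $X=\mathbf 1_Bv^t+v\mathbf 1_B^t$, and we may assume $\|\Xi\|=O(\sqrt n)$. For a state $S$, put $V=\frac1n\sum_{j\in S}v_j^2$. Define the *score* of a node by

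$$\tau_i=\tau_B:=\tfrac12\sqrt{V/b}\quad(i\in B),\qquad \tau_j=\frac{v_j^2}{4\tau_B}\quad(j\in F).$$

**Lemma C.1.** *Fix $b_0>0$. Every state with $b\ge b_0$ has $\operatorname{err}(S)\ge bv_\infty$. Moreover, for $i,j$ outside an exceptional set of $O(\sqrt n)$ nodes depending on $S$, removing $i$ and adding $j$ gives a state $S'$ with*
$$|c(S')-c(S)-(\tau_j-\tau_i)|\le C\sqrt\gamma\,(\tau_i+\tau_j+\tau_B).$$

*Proof.* The first claim follows from
$$\sum_{k,l}|S_k||S_l|(\hat\Gamma_{kl}-\Gamma_{kl})=\mathbf 1_S^t(X+\Xi)\mathbf 1_S\ge2bv_\infty(\alpha-\gamma)n^2-O(n^{3/2}).$$

Write $\zeta$ for any quantity bounded by $C\sqrt\gamma$. Let $p,q\in\mathbb R^S$ be the unit vectors along $\mathbf 1_{S\cap B}$ and $v_S$. They are orthogonal, and $X_S=n\sqrt{bV}(pq^t+qp^t)$. We have $M=X+\Xi-E$ with $E=Z(\hat\Gamma-\Gamma)Z^t$. Lemma A.1 then shows that
$$c=(1+\zeta)n\sqrt{bV}=(1+\zeta)\,2bn\tau_B,$$
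and that the entries of $E$ are $\zeta c/n$.

For $y\in\mathcal U(S)$, we have $\pm cy=(X-E)_Sy+O(\sqrt n)$. So $y$ is within $\zeta$ of $\pm(p\langle q,y\rangle+q\langle p,y\rangle)$, which implies that $\langle p,y\rangle^2$ and $\langle q,y\rangle^2$ both equal $\frac12+\zeta$. Also, $y$ is within $O(n^{-1/2})$ of $\mathcal E=\operatorname{span}(p,q,\mathbf 1_{S_1},\dots,\mathbf 1_{S_K})$.

Let $\Xi_i$ be row $i$ of $\Xi$ restricted to $S$. Call $i$ exceptional if the projection of $\Xi_i$ on $\mathcal E$ has norm above $n^{1/4}$. The squared norms of these projections sum to at most $(K+2)\|\Xi\|^2$, so $O(\sqrt n)$ nodes are exceptional. Every other node has $\langle\Xi_i,y\rangle=O(n^{1/4})$ and $\langle\Xi_i,\mathbf 1_{S_l}\rangle=O(n^{3/4})$.

The contribution of $X$ to $\langle M_i,y\rangle$ is $\sqrt{nV}\langle q,y\rangle$ for an outlier and $v_i\sqrt{nb}\,\langle p,y\rangle$ for an inlier. In both cases its absolute value is $(1+\zeta)\sqrt{c\tau_i}$. The contribution of $E$ is $\zeta\sqrt{c\tau_B}$. Thus, for non-exceptional $i$,
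$$\langle M_i,y\rangle^2/c=\tau_i+\zeta(\tau_i+\tau_B).$$

The contribution of $X$ to $\|g_i\|_{\rm Fr}/n$ is at most $\sqrt V=2\sqrt b\,\tau_B$ for an outlier and $bv_i=2b\sqrt{\tau_i\tau_B}$ for an inlier. Hence $\|g_i\|_{\rm Fr}/n=\zeta(\tau_i+\tau_B)$. Lemma A.2 with $r=1$ completes the proof. ∎

The next lemma is a standard drift estimate (compare Hajek, 1982).

**Lemma C.2.** *Fix $\kappa>0$. Let $Y^1,\dots,Y^d$ be $O(1)$ adapted processes with increments $O(1/n)$ and $Y_0^i\le-\kappa$. Suppose that $Y^i$ has conditional drift at most $-\kappa/n$ whenever $Y^i_t\ge-\kappa$ and all the processes are nonpositive. Then, for some $\kappa'>0$, w.h.p. all of them remain nonpositive for $e^{\kappa'n}$ steps.*

*Proof.* Before the first violation, some process gains at least $\kappa/2$ over an interval throughout which its drift is at most $-\kappa/n$. The length $\ell$ of this interval is at least a constant times $n$. By Azuma's inequality, a given interval has this property with probability $e^{-\Omega(\ell)}$. Sum over processes, lengths and starting times. ∎

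A swap between a retained set of mass $m_1$ and a discarded set of mass $m_2$ is proposed with probability $m_1m_2/(\alpha\beta)$. We call $m_1m_2$, weighted by the acceptance probability, its *flux*. Rounding and exceptional nodes change fluxes by $o(1)$. We omit these errors, since all margins below are independent of $n$.

### C.2 Proof of Theorem 3.2

Let $s$ be the mass of retained victims, and put $Y=4s-b$. Initially $Y=-0.6\alpha\gamma+o(1)$ w.h.p. Only mass $\gamma$ is discarded, so $s+b\ge\gamma/10$. Thus $Y\le0$ implies $b\ge0.08\gamma$, and Lemma C.1 then gives the claimed error.

Suppose that $-\gamma/100\le Y\le0$. Then $s\ge0.018\gamma$ and $b\le0.41\gamma$. The ratio of an inlier's score to $\tau_B$ is $v_j^2b/V$. This is at least $3$ for victims and at most $\gamma$ for the background. We split $n\alpha\beta$ times the drift of $Y$ into three parts.

- *A background node is added.* Removing a victim is always accepted. The contribution is at most $(b-4s)\gamma\le\gamma^2/100$.
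- *A background node is removed.* Adding a victim is accepted with no greater probability than adding an outlier. Since $4(\gamma/10-s)\le\gamma-b$, the contribution is nonpositive.
- *A victim and an outlier are exchanged.* Removing the victim is always accepted. The contribution is at most $5[b(\gamma/10-s)-s(\gamma-b)]=5\gamma(b/10-s)\le-0.049\gamma^2$.

The total is at most $-\gamma^2/30$ at every temperature. Lemma C.2 applies. ∎

### C.3 Proof of Theorem 3.1(b)

**Step 1: the number of classes.** The function $uJ(u)$ is increasing. For $u\ge\delta\gamma/4$ we therefore have $\rho(u)/u\le C_\delta/\log(1/\gamma)=\eta$. In particular $u_N\ge\delta\gamma/4$. The logarithms of $x$, $w$ and $J$ are Lipschitz in $\log u$. So consecutive values of $u_k$, and of $\rho_k$, have ratio $1+\eta$. It follows that

$$\frac{\delta N}2\le\frac{1+\eta}{2(1-20\delta)\gamma}\int_0^\beta\frac{J}{xw}\,du\le\frac{\Lambda+\varepsilon/2}{\gamma}.\tag{8}$$

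The last inequality uses dominated convergence as $\delta\to0$. Indeed, $xw\to\psi$ pointwise by (1), while $x\ge1$ and $w\ge w_0:=\psi(\beta)/(1+\psi(\beta))$.

**Step 2: the trapping region.** Interpolate $u_k$ linearly to $u_\theta$ for real $\theta\le N$, with $u_\theta=\beta$ for $\theta\le0$. Define $\theta=\theta(T)$ by
$$4T^2x(u_\theta)J(u_\theta)=\gamma^2e^{-\delta\theta}.$$
By Step 1, $\theta$ is a decreasing Lipschitz function of $\log T$. It reaches $N$ at some temperature $T_{\rm end}$. For $T<T_{\rm end}$, set $\theta=N$.

From now on $u=u_\theta$, and $x,w,J$ are evaluated at $u$. Put $z_k=Je^{\delta(\theta-k)}$ and $z_\infty=\gamma^2z_N$. For $T\ge T_{\rm end}$ we have $xz_k=v_k^2/(4T^2)$, including for $k=\infty$. Define

$$\phi(z)=\frac1{1+ue^{(1-2\delta)z}/\alpha},\qquad h(z)=\frac4{(1+z/(\delta J))^2},\qquad\omega=\phi+2h .$$

Let $r_k$ be the retained fraction of class $k$. We will show that the chain stays in the region

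$$b\ge(1-2\delta)\gamma w,\qquad r_k\le\omega(z_k)\quad(1\le k\le N).\tag{9}$$

**Step 3: estimates inside the region.** We have $\phi(z)\le\min\{1,e^{J-(1-2\delta)z}\}$ and $J\ge J(\beta)$, so $\phi\le C_\delta h$. For $z\ge\delta^2J$, the function $h(z)$ is within a factor $C_\delta$ of $(J/z)^2$. Step 1 and a geometric sum give

$$\sum_{i:\,z_i\ge\delta z_k}\rho_i\,\omega(z_i)\le C_\delta\rho_kh(z_k)\le\eta\,u_kh(z_k)\qquad\text{whenever }z_k\ge\delta J.\tag{10}$$

Since $\omega$ is decreasing,
$$(1-e^{-\delta})\sum_kz_k\omega(z_k)\le\int_0^\infty\omega=\Big(\frac1{1-2\delta}+8\delta\Big)J.$$
Also $z_k\omega(z_k)\le C_\delta Je^{-\delta|k-\theta|}$ and $\rho_k\le\rho(u)e^{\eta(1+|k-\theta|)}$. Therefore
$$\sum_k\rho_kz_k\omega(z_k)\le\rho(u)\Big(\sum_kz_k\omega(z_k)+\eta J\Big)\le(1-7\delta)\gamma xw.$$
Since $z_\infty\le\gamma^2J=\eta\gamma$, every state in (9) satisfies, for $T\ge T_{\rm end}$,

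$$\Big(\frac{\tau_B}T\Big)^2=\frac V{4T^2b}\le\frac xb\Big(\sum_k\rho_kr_kz_k+z_\infty\Big)\le x^2.\tag{11}$$

Consequently there is $\lambda\ge1$, depending on the state and temperature, such that

$$\tau_k=\lambda Tz_k\ \text{ for all classes and the background},\qquad \tau_B\le\lambda Tx.\tag{12}$$

For $T\ge T_{\rm end}$, take $\lambda=xT/\tau_B$. For $T<T_{\rm end}$, multiply the value at $T_{\rm end}$ by $T_{\rm end}/T$.

**Step 4: the drift of a victim class.** Take a state in (9) with $r_k\ge\phi(z_k)+h(z_k)$. Since $r_k\le1$, we have $z_k>\delta J$. Hence $x\le C_\delta z_k$, $k\le\theta+C_\delta$ and $u_k\ge(1-\eta)u$. We bound acceptance probabilities using Lemma C.1 and (12).

The discarded mass outside classes $1,\dots,k$ is at least $u_k$. Replacing a node of class $k$ by one from a later class or the background lowers the cost. If $u\le\sqrt\gamma$, then $x\le\eta z_k$, and replacing it by an outlier also lowers the cost. If $u>\sqrt\gamma$, the outliers have mass at most $\eta u_k$. In both cases, the flux removing nodes of class $k$ is at least
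$$(1-\eta)\rho_kr_ku_k.$$

A node of class $k$ can be added in exchange for three kinds of node.

- Inliers with $z_i<\delta z_k$ have retained mass at most $\alpha$. The acceptance probability is at most $e^{-(1-2\delta)z_k}$.
- Outliers have mass at most $\gamma$. The acceptance probability is at most $e^xe^{-(1-2\delta)z_k}$, and $\gamma e^x=\eta$.
- The remaining inliers have retained mass at most $\eta u_kh(z_k)$, by (10).

Now $(1-r_k)\alpha e^{-(1-2\delta)z_k}\le u\phi(z_k)$, because $r_k\ge\phi(z_k)$. So the flux adding nodes of class $k$ is at most
$$\rho_ku_k\big[(1+\eta)\phi(z_k)+\eta h(z_k)\big].$$
Since $\phi\le C_\delta h$, the removal flux exceeds the addition flux by at least $\rho_ku_kh(z_k)/2$.

**Step 5: the drift of the outliers.** First let $T\ge T_{\rm end}$, and take a state in (9) with $b\le(1-\delta)\gamma w$. By (11), adding an outlier in exchange for an inlier raises the cost by at most $(1+\eta)xT$. The flux adding outliers is thus at least
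$$(1-\eta)(\gamma-b)\alpha e^{-x}\ge(1-\eta)\gamma(1-w)\alpha e^{-x}=(1-\eta)\gamma wu .$$

Let $1,\dots,k^*$ be the classes with $z_k\ge4x+J$, with $k^*=0$ if there are none. By Step 1, $u_{k^*}\le(1+\eta)u$. Replacing an outlier by a node of such a class is accepted with probability at most $e^{-z_k/2}\le C_\delta h(z_k)$. By (10), these swaps have flux at most $\eta bu$. The rest of the discarded set has mass
$$u_{k^*}+\sum_{k\le k^*}\rho_kr_k\le(1+\eta)u,$$
again by (10). So the flux removing outliers is at most $(1+\eta)bu$. The addition flux exceeds it by at least $\delta\gamma wu/2$.

Now let $T\le T_{\rm end}$. Applying (10) with $k=N$ shows that every state in (9) satisfies

$$\gamma-b\le u_N+\sum_k\rho_kr_k\le(1+\eta)u_N\le0.6\,\delta\gamma.\tag{13}$$

Thus $b\le(1-\delta)\gamma w$ cannot occur at these temperatures.

**Step 6: conclusion.** Apply Lemma C.2 to the processes $r_k-\omega(z_k)$ and $(1-2\delta)\gamma w-b$. Evaluate the thresholds at the temperature of the next step, with $T_{t_{\max}+1}=T_{t_{\max}}$.

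Initially $\theta<0$ and $z_k\le\gamma^2$, so $\omega(z_k)\ge2$. Also $w<\alpha$, and $b=\alpha\gamma+o(1)$ w.h.p. All the processes therefore start bounded away from zero, on the negative side.

Steps 4 and 5 give the required drift within distances $h(z_k)$ and $\delta\gamma w$ of the respective boundaries. These distances and the flux margins are bounded below independently of $n$ and $T$. The thresholds move by $o(1/n)$ per step, because the schedule is slow. Hence w.h.p. (9) holds throughout the run.

By Lemma C.1 and (8), every visited state satisfies
$$\operatorname{err}(S)\ge bv_\infty\ge\tfrac12w_0\gamma^3e^{-\delta N/2}\ge e^{-(\Lambda+\varepsilon)/\gamma}.$$
Likewise,
$$T_{\rm end}=\frac{\gamma e^{-\delta N/2}}{2\sqrt{x(u_N)J(u_N)}}\ge e^{-(\Lambda+\varepsilon)/\gamma}.$$
Below this temperature, (13) shows that at least $(1-\varepsilon)\gamma n$ outliers are retained. ∎
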